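# Over-Parameterized Gradient Flow Can Miss the Minimum of a Convex Loss and Can Take Exponential Time on Least Squares

Claude

*Autonomous unpublished manuscript*

**Abstract.** Over-parameterized matrix factorization, or equivalently a wide two-layer network with quadratic activation, is a basic model of why gradient methods find global minima. For general convex losses, existing theorems show that the limit of gradient flow is optimal if it exists, and they give no rate. We show that neither restriction can be removed. We construct a smooth, strongly convex loss on $8\times8$ matrices for which gradient flow from isotropic initialization stays above the minimum by a fixed amount forever. This happens at infinite width, and with probability tending to one at large finite width. For the squared loss, where the flow does converge, we construct noiseless sensing problems in dimension $d$ that require time $\kappa^{\Omega(d)}$, with a condition number $\kappa$ polynomial in $d$. The same lower bound holds for training an infinitely wide quadratic network on $O(d)$ samples.

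## 1 Introduction

A common explanation for the success of gradient methods is that a sufficiently wide model inherits the convexity of its loss. Chizat and Bach (2018) made this precise for two-homogeneous models. If the loss is smooth and convex, the initial neurons cover all directions, a Sard-type condition holds, and the infinite-width gradient flow converges, then its limit is a global minimizer. Wojtowytsch (2020) weakened the convergence hypothesis for ReLU networks but did not remove it. Obtaining quantitative versions is an open problem (Bach and Chizat, 2022). Rates are known for modified dynamics, for example when neuron directions move much more slowly than their masses (Chizat, 2022).

With quadratic activation, the model is the factorization $M=UU^\top$. At full width, every non-optimal critical point of a convex loss is a strict saddle, and convergence to one has probability zero (Li, Luo and Lyu, 2021). For the empirical squared loss, Long (2026) proved convergence to an optimum from every full-rank initialization, without a rate. Rates are known near a minimizer (Bhojanapalli et al., 2016), under restricted isometry (Li, Ma and Zhang, 2018; Stöger and Soltanolkotabi, 2021), and for Gaussian population losses (Martin et al., 2024). When all matrices commute, the dynamics is a mirror flow and has the convex rate $O(1/t)$ (Amid and Warmuth, 2020). That equivalence fails without commutativity (Li, Wang, Lee and Arora, 2022), but its failure does not by itself imply slow convergence.

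Known lower bounds concern other mechanisms. Exponential escape times have been obtained for general nonconvex functions (Du et al., 2017), for policy gradient (Li, Wei, Chi, Gu and Chen, 2021), and for networks of growing depth (Shamir, 2019). Mean-field training is slow when the target cannot be represented with bounded norm (Wojtowytsch and E, 2020). Excess rank slows matrix sensing to a polynomial rate (Xiong et al., 2024).

Two questions therefore remain. Does a sufficiently wide flow always minimize a smooth convex loss? When it does, is polynomial time enough? We answer both negatively.

Both constructions use $2\times2$ blocks. A block of nearly rank one can reach full rank only by increasing its determinant, whose growth depends on the trace of the negative gradient. Convexity instead constrains the inner product of that gradient with a minimizer. If the block rotates, these quantities can have opposite signs on average. We use this once to make a circle of saddles attracting, and once to multiply waiting times along a chain of blocks.

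Section 2 states the results. Sections 3 and 4 give the constructions, and Section 5 discusses their scope. The proofs are in the appendices.

**Notations.** We write $\mathbb S^d$ for the symmetric matrices, with the trace inner product. Matrix norms are Frobenius unless marked $\mathrm{op}$. Eigenvalues are ordered as $\lambda_1\ge\dots\ge\lambda_d$, and $\lambda_{d+1}=-\infty$. A function is *regular* if it is $C^\infty$ and $cI\preceq\nabla^2f\preceq CI$ everywhere, for some $0<c\le C$.

## 2 Main Results

### 2.1 Factorized gradient flow and wide networks

Let $f$ be convex on $\mathbb S^d$. Put $R(M)=-\nabla f(M)$ and $f_*=\inf_{M\succeq0}f(M)$. Gradient flow on $\frac12f(UU^\top)$, with $U\in\mathbb R^{d\times m}$, is $\dot U=RU$. The matrix $M=UU^\top$ keeps its rank and satisfies

$$\dot M=RM+MR,\qquad \frac{d}{dt}f(M)=-2\operatorname{tr}(R^2M).\tag{1}$$

This equation does not depend on the width. It also describes the infinite-width network
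$$x\mapsto\int(w^\top x)^2\,d\varrho(w)=x^\top Mx,\qquad M=\int ww^\top d\varrho,$$
whose neurons move by $\dot w=Rw$ under Wasserstein gradient flow.

Standard Gaussian neurons, or neurons uniform on the sphere of radius $\sqrt d$, give $M(0)=I$. At finite width, let $U(0)$ have independent $N(0,1/m)$ entries. By Bernstein's inequality, $M(0)$ is entrywise within $\varepsilon\le1$ of $I$ with probability at least $1-2d^2e^{-c\varepsilon^2m}$.

### 2.2 Failure of global convergence

We first record what a counterexample must do.

**Proposition 1 (Residual spectrum on the limit set).** *Let $f$ be convex and $C^2$. Let $M(t)$ be a bounded solution of (1) with $M(0)\succ0$ and limit set $\Omega$. No index $k$ satisfies $\lambda_k(R)>\max\{\lambda_{k+1}(R),0\}$ throughout $\Omega$. In particular, $f(M(t))\to f_*$ if $M(t)$ converges, as it does when $f$ is real analytic.*

The proof is the quadratic-cone argument of Long (2026), with a cone that moves slowly. A counterexample must therefore wander along a continuum of stationary points on which positive eigenvalues of $R$ collide.

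**Theorem 2 (Failure from isotropic initialization).** *There are a regular loss $f$ on $\mathbb S^8$, a neighborhood $\mathcal U$ of $I$, and $\Delta>0$ such that every solution of (1) with $M(0)\in\mathcal U$ satisfies*
$$f(M(t))\ge f_*+\Delta\qquad\text{for all }t\ge0.$$
*Its limit set is a circle of rank-four matrices, whose factors are strict saddles at every width $m\ge8$.*

Thus Gaussian initialization fails with probability at least $1-Ce^{-cm}$. At infinite width, the features $ww^\top$ are polynomial and two-homogeneous, and the spherical initialization covers all directions. Every hypothesis of the Chizat–Bach theorem then holds except convergence of the flow. Assuming convergence does not restore a rate.

**Corollary 3 (No uniform rate for convergent flows).** *There are constants $c,C,\Delta'>0$ with the following property. For every $T$, some real-analytic loss on $\mathbb S^8$ has $cI\preceq\nabla^2f\preceq CI$ and $\|\nabla f(I)\|\le C$, and its flow from $I$ converges to the optimum but satisfies $f(M(T))\ge f_*+\Delta'$.*

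### 2.3 Exponential time for the squared loss

**Theorem 4 (Matrix sensing).** *Let $n\ge1$, $d=2n+1$, and $\kappa\ge(5n)^{120}$. There is a loss*
$$f(M)=\tfrac12\sum_{l=1}^{3n+1}\langle X_l,M-M_*\rangle^2,\qquad I\preceq M_*\preceq\kappa I,$$
*whose nonzero Hessian eigenvalues lie in $[2/\kappa,2]$, with the following property. If every $2\times2$ principal submatrix of $M(0)$ has its eigenvalues in $[1/\kappa,2]$, then*
$$f(M(t))\ge\frac{f(M(0))}{206\,n}\qquad\text{for }0\le t\le\kappa^{n/30}.$$
*The same holds for gradient descent $U_{i+1}=(I+\gamma R(U_iU_i^\top))U_i$ with $0<\gamma\le\kappa^{-2}$ and $t=i\gamma$.*

The hypothesis covers identity initialization and, with high probability for large $d$, Gaussian initialization at every width $m\ge d$. Taking $\kappa=(5n)^{120}$ gives time $e^{\Omega(d\log d)}$. By comparison, gradient flow on $M$ itself reduces this loss by the factor $e^{-4t/\kappa}$.

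**Theorem 5 (Quadratic networks).** *Let $n\ge1$, $d=5n+2$, and $\kappa\ge(5n)^{120}$. There are $N=12n+4$ inputs $x_l$ in the unit ball and a teacher $\frac12I\preceq M_*\preceq\kappa I$ such that the flow from $M(0)=I$ on*
$$f(M)=\frac1{2N}\sum_l\bigl(x_l^\top Mx_l-x_l^\top M_*x_l\bigr)^2$$
*satisfies $f(M(t))\ge\kappa^{-2}$ for all $t\le\kappa^{n/30}$.*

In both theorems, Proposition 1 shows that the flow from a positive definite start eventually drives the loss to zero. We have not optimized the exponents.

## 3 An Attracting Circle of Saddles

We build a torus of stationary matrices, add a shallow spiral channel that drives the flow around it, and then connect the channel to the identity.

### 3.1 A stationary torus

Write $M=Z+N\in\mathbb S^8$. Here $Z$ consists of four diagonal $2\times2$ blocks $Z_j$, indexed by $j=(i,\pm)$ with $i\in\{1,2\}$, and $N$ contains the other entries. Put
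$$P_+=\tfrac12\operatorname{diag}(1,\sqrt3),\qquad P_-=\tfrac12\operatorname{diag}(\sqrt3,1),\qquad u(x)=(\cos x,\sin x)^\top.$$
Let $\mathcal T$ be the torus of matrices with $N=0$ and
$$Z_{(i,\pm)}(\theta)=P_\pm u(\theta_i)u(\theta_i)^\top P_\pm,\qquad\theta\in(\mathbb R/\pi\mathbb Z)^2.$$
Since $P_+^2+P_-^2=I$, the curve $x\mapsto(P_+u(x),P_-u(x))$ is a unit circle in $\mathbb R^4$. Also $\operatorname{tr}M=2$ on $\mathcal T$.

Near $\mathcal T$, write $Z_j=z_jz_j^\top+D_j\nu_j\nu_j^\top$, where $D_j$ is the small eigenvalue and $\nu_j$ is a unit vector orthogonal to $z_j$. Choose signs so that $(z_{(i,+)},z_{(i,-)})$ is near that circle. Let $\theta_i$ be the angle of its nearest point, and $\xi_i$ its displacement from that point. The remaining choice of sign shifts $\theta_i$ by $\pi$. Hence $\theta$, $D_j$, and $|\xi|^2=|\xi_1|^2+|\xi_2|^2$ are smooth functions of $Z$.

Define
$$\rho_\pm(x)=(2\mp\cos x)(1\pm6\cos x)=-1\pm11\cos x-3\cos2x,\qquad r_{(i,\pm)}=\rho_\pm(2\theta_i),$$
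and
$$g_0(Z)=-\sum_jr_jD_j+\Lambda\Bigl(|\xi|^2+\sum_jD_j^2\Bigr).$$
On $\mathcal T$, the residual $-\nabla g_0$ has blocks $r_j\nu_j\nu_j^\top$. At every point some $r_j$ is positive, although each $r_j$ has mean $-1$. The next lemma shows that this is compatible with convexity.

**Lemma 6 (Convex realization).** *For sufficiently large $\Lambda\ge1$, some regular function $g$ of $Z$ equals $g_0$ near $\mathcal T$.*

### 3.2 A spiral channel

The channel is a variant of the classical nonconvergent gradient flows (Palis and de Melo, 1982; Absil et al., 2005). Choose representatives with $s=\theta_1-\theta_2\in[0,\pi)$. Then $\varphi=\theta_1+\theta_2$ is defined modulo $2\pi$.

Fix $\beta=1/250$. Let $H$ be smooth and $2\pi$-periodic, with $H(\psi)=e^{-\beta\psi}(1+\psi^2)$ for $|\psi|\le1$. Let $\chi_0$ be a smooth cutoff equal to one for $s\le1/2$ and zero for $s\ge1$. Set
$$h(\theta)=\chi_0(s)\,e^{-\beta/s}H(\varphi-1/s),$$
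with $h=0$ at $s=0$. All derivatives vanish as $s\downarrow0$, so $h$ is smooth on the torus. For a real lift of $\varphi$,

$$h=e^{-\beta\varphi}(1+\psi^2)\qquad\text{when }\psi:=\varphi-1/s\in[-1,1],\quad0<s\le\tfrac12.\tag{2}$$

Let $\chi$ be a smooth cutoff supported in the coordinate neighborhood and equal to one near $\mathcal T$. Fix $\delta>0$ so small that $g+\delta\chi h$ is regular, and put
$$f_1(M)=g(Z)+\delta\chi(Z)h(\theta)+\frac\mu2\|N\|^2.$$
We measure distance from the torus by
$$D=\sum_jD_j,\qquad Q=|\xi|^2+\|N\|^2,\qquad\mathcal E=(D^2+Q)^{1/2}.$$

**Lemma 7 (Local equations).** *Fix $\mu$ sufficiently large. Near $\mathcal T$, positive semidefinite solutions for $f_1$ satisfy*

$$\begin{gathered}\dot D_j\le2r_jD_j,\qquad\dot Q\le-Q+CD^2,\\ \dot\varphi=-\delta\,\partial_\varphi h+O(\mathcal E),\qquad\dot s=-\delta\,\partial_sh+O(\mathcal E).\end{gathered}\tag{3}$$

The speed in the channel changes little during one turn. The small eigenvalues therefore experience the negative means of the rates $r_j$.

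**Lemma 8 (Trapping).** *Some $M^\circ\in\mathcal T$ has a neighborhood $\mathcal V$ in the positive semidefinite cone from which all solutions for $f_1$ satisfy $\mathcal E(t)\le Ce^{-t/2}$, with one constant $C$. Their limit set is the circle $\{Z(\theta):\theta_1=\theta_2\}$, on which $f_1=0$.*

Appendix B completes the proof of Theorem 2. It adds a convex term that carries a multiple of $I$ into this basin and vanishes along the rest of the trajectory.

## 4 A Chain of Determinant Clocks

The second construction passes a delay from one block to the next. Chains of increasing delays also appear in Du et al. (2017) and Li, Wei, Chi, Gu and Chen (2021). Here the loss must be a convex quadratic in $M$. As in the exterior-volume estimates of Long (2026), we compute each delay as the accumulated suppression of a volume divided by its subsequent growth rate.

### 4.1 The least-squares problem

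Put $A=\kappa^{1/15}$ and $B=25n^2$, so that $A\ge B^4$. Give $M\in\mathbb S^{2n+1}$ one scalar diagonal block $a_0$ and $n$ diagonal blocks
$$Z_k=\begin{pmatrix}a_k&b_k\\b_k&c_k\end{pmatrix}.$$
Set $y_0=A^{-7}a_0$ and $y_k=A^{-2}a_k$ for $k\ge1$. Define
$$e_0=y_0-15n^2,\qquad e_k=y_k-y_{k-1}+12(n+1-k),\qquad g_k=y_{k-1}-1-c_k,$$
and

$$f(M)=\frac12\sum_{k=0}^ne_k^2+\frac12\sum_{k=1}^ng_k^2+\sum_{k=1}^n(1-b_k)^2.\tag{4}$$

Let $M_*$ be its block-diagonal zero. It has $y_k^*\ge15n^2-6n(n+1)\ge3n^2$, $c_k^*\ge2$, and $b_k^*=1$. For every $M$,

$$y_k-y_k^*=e_0+\dots+e_k.\tag{5}$$

We treat the flow, gradient descent, and the network together. Call a positive semidefinite curve *admissible* if $M(0)$ satisfies the hypothesis of Theorem 4 and $\dot M=SM+MS$. Here $S(t)$ is symmetric, block diagonal, and piecewise continuous, and

$$\|S-R(M)\|_{\rm op}\le\eta:=A^{-8},\qquad f(M)\le\tfrac12B^2,\qquad\int_0^\infty\operatorname{tr}(S^2M)\,dt\le B^2.\tag{6}$$

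Write the $k$th block of $S$ as $S_k=\begin{pmatrix}p_k&q_k\\q_k&r_k\end{pmatrix}$. Dropping the index,

$$\begin{gathered}\dot a=2(pa+qb),\qquad\dot c=2(rc+qb),\qquad\dot b=(p+r)b+q(a+c),\\ \frac d{dt}\log\det Z=2(p+r).\end{gathered}\tag{7}$$

### 4.2 Suppression and recovery

Fix an admissible curve. Put $T_0=A^6$. For $k\ge1$, let $T_k$ be the first time at which $a_k-c_k=A$ or $\det Z_k=5$, possibly infinite. Until $T_{k-1}$, the signal $y_{k-1}$ is small, which compresses block $k$.

**Lemma 9 (Suppression).** *On $[0,T_{k-1}]$, we have $c_k\le2$ and $\det Z_k(t)\le4e^{-t}$.*

A compressed block might still transmit its signal by increasing $a_k$ while remaining nearly rank one. The measurement $b_k\approx1$ prevents this.

**Lemma 10 (Barrier).** *We have $T_0\le T_1\le\dots\le T_n$. For $k\ge1$,*

$$A^2p_k\le r_k+c_k-7\qquad\text{on }[0,T_k],\tag{8}$$

*and $\det Z_k(T_k)=5$ if $T_k$ is finite.*

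Once the block is released, it reaches the target for $c_k$ by rotating. Only the much weaker residual in the $a_k$ direction is then left to restore the determinant.

**Lemma 11 (Slow recovery).** *On $[A^2,T_k]$, we have $p_k+r_k\le6B/A$ outside a set of measure at most $2B^2A^5$.*

**Proposition 12 (Multiplication of waiting times).** *Every admissible curve has $T_k\ge A^{1/2}T_{k-1}$ for $1\le k\le n$. Consequently $f(M(t))\ge n^3$ for $t\le\kappa^{n/30}$.*

## 5 Conclusion

We have shown that width and convexity alone guarantee neither global convergence nor polynomial training time. Theorem 2 uses a general convex function of the predictor, which is necessarily nonanalytic. Theorems 4 and 5 use the ordinary squared loss on worst-case data.

Our results do not decide whether permanent failure is possible for a sum of scalar convex losses or for ReLU networks. We also do not know the smallest dimension in which it occurs, or whether time $\kappa^{O(d)}$ always suffices for least squares.

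## Appendix A. Limit Sets and Convex Extension

**Proof (of Proposition 1).** By (1) and LaSalle's principle, $RM=0$ on $\Omega$. Hence $\dot M\to0$.

Suppose that an index $k$ as in the statement exists. For large $t$, let $P(t)$ project onto the top $k$ eigenvectors of $R(M(t))$, and put $J=2P-I$. Let $\lambda(t)$ be the midpoint of $\lambda_k$ and $\max\{\lambda_{k+1},0\}$. Compactness gives $c>0$ such that eventually $\lambda\ge c$ and $J(R-\lambda I)\succeq cI$. The uniform gap also gives $\dot J\to0$.

Every solution of $\dot w=Rw$ therefore satisfies, after a fixed time,
$$\frac d{dt}w^\top Jw=2\lambda w^\top Jw+w^\top\bigl(2J(R-\lambda I)+\dot J\bigr)w\ge2\lambda w^\top Jw.$$
A solution with $w^\top Jw>0$ at that time is unbounded. But every solution has the form $U(t)v$ with $U(0)=M(0)^{1/2}$, and $U$ is bounded. This is a contradiction.

If $M(t)\to M_\infty$, apply this with $k$ equal to the number of positive eigenvalues of $R(M_\infty)$. It follows that $R(M_\infty)\preceq0$. Together with $R(M_\infty)M_\infty=0$ and convexity, this proves optimality. Finally, a bounded gradient trajectory of a real-analytic function converges, by Łojasiewicz's theorem (Absil et al., 2005, Theorem 2.2). ∎

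The following extension argument is standard; compare Ghomi (2002) and Yan (2014).

**Lemma 13 (Convex extension).** *Let $g_0$ be smooth near a compact set $K$, with $\nabla^2g_0\succ0$ on $K$. Suppose that $g_0(y)>g_0(x)+\langle\nabla g_0(x),y-x\rangle$ for all distinct $x,y\in K$. Then some regular function equals $g_0$ near $K$.*

**Proof.** There are $c>0$ and a compact neighborhood $V$ of $K$ such that
$$g_0(y)\ge g_0(x)+\langle\nabla g_0(x),y-x\rangle+c|y-x|^2\qquad(x,y\in V).$$
Taylor's formula gives this for nearby pairs. The strict inequality and compactness give it for the other pairs.

For arbitrary $y$, let $\tilde g(y)$ be the maximum of the right side over $x\in V$. Then $\tilde g=g_0$ on $V$, and $\tilde g-c|y|^2$ is convex and Lipschitz. Its mollifications $\tilde g_\varepsilon$ are therefore regular, with Hessian at least $2cI$. They converge to $g_0$ in $C^2$ on compact subsets of the interior of $V$.

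Choose a smooth cutoff $\chi$ supported in that interior and equal to one near $K$. For small $\varepsilon$, the function $\tilde g_\varepsilon+\chi(g_0-\tilde g_\varepsilon)$ has the required properties. ∎

## Appendix B. The Attracting Circle

### B.1 Convexity and local dynamics

**Proof (of Lemma 6).** At $Z(\theta)$, the vector $\nu_{(i,\pm)}$ is parallel to $P_\pm^{-1}u'(\theta_i)$, whose squared norm is $\frac43(2\mp\cos2\theta_i)$. With $R_\theta=-\nabla g_0(Z(\theta))$, we obtain

$$\langle R_\theta,Z(\theta')\rangle=\sum_{i,\pm}\tfrac34(1\pm6\cos2\theta_i)\sin^2(\theta_i'-\theta_i)=\tfrac32\sum_i\sin^2(\theta_i'-\theta_i).\tag{9}$$

Since $g_0=0$ on $\mathcal T$, this is the strict support inequality of Lemma 13.

Differentiate $g_0(Z(\theta+\varepsilon\omega))=0$ twice at $\varepsilon=0$. By (9),
$$\nabla^2g_0[Z',Z']=\langle R_\theta,Z''\rangle=3|\omega|^2.$$
On $\mathcal T$, the Hessian of the penalty $|\xi|^2+\sum D_j^2$ is positive semidefinite, and its kernel is exactly the tangent space.

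Consider the compact set of pairs formed by a point of $\mathcal T$ and a unit direction. The Hessian of $-\sum r_jD_j$ is positive on an open set containing all tangent pairs. Outside that open set, the penalty Hessian has a positive lower bound. Thus $\nabla^2g_0\succ0$ on $\mathcal T$ for large $\Lambda$, and Lemma 13 applies. ∎

**Proof (of Lemma 7).** The residual is $R_b-\mu N$, where $R_b$ is block diagonal and does not depend on $\mu$. Denote its blocks by $R_j$. Then
$$\dot Z_j=R_jZ_j+Z_jR_j-2\mu(N^2)_{jj}.$$
We have $(N^2)_{jj}\succeq0$ and $\nu_j^\top R_j\nu_j=r_j-2\Lambda D_j$. Hence $\dot D_j=\nu_j^\top\dot Z_j\nu_j\le2r_jD_j$.

When $D=0$ and $N=0$, the block equation gives $\dot z_j=R_jz_j$. Smoothness of the coordinates therefore yields
$$\dot z=-\tfrac12\nabla_z\bigl(\Lambda|\xi|^2+\delta h(\theta)\bigr)+O(D+\|N\|^2).$$
The vectors $\nabla_z\theta_1$, $\nabla_z\theta_2$, and $\nabla_z|\xi|^2=2\xi$ are mutually orthogonal. Moreover $|\nabla_z\theta_i|=1+O(|\xi|)$. Thus $\dot\theta_i=-\frac\delta2\partial_{\theta_i}h+O(\mathcal E)$, which gives the last two equations in (3). Also,

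$$\frac d{dt}|\xi|^2\le-|\xi|^2+C(D^2+\|N\|^4).\tag{10}$$

It remains to control $N$. We have
$$\frac d{dt}\|N\|^2=4\operatorname{tr}(R_bN^2)-4\mu\bigl(\operatorname{tr}(NZN)+\operatorname{tr}N^3\bigr).$$
Let $\Pi$ project onto the four directions $z_j$. Near $\mathcal T$, we have $Z\succeq\Pi/5$.

In the basis $(\nu_j)$, the matrix $(I-\Pi)N(I-\Pi)$ is the off-diagonal part of a positive semidefinite matrix of trace $D$. Consequently $\|N\|^2\le2\|\Pi N\|^2+D^2$. For $\|N\|\le1/20$, this gives
$$\operatorname{tr}(NZN)+\operatorname{tr}N^3\ge\frac{\|N\|^2}{20}-\frac{D^2}{10}.$$
For large $\mu$, we conclude that $\frac d{dt}\|N\|^2\le-2\|N\|^2+CD^2$. Add (10) and shrink the neighborhood to absorb $C\|N\|^4$. ∎

**Proof (of Lemma 8).** Take $M^\circ$ with $\varphi=\varphi_0$ and $s=1/\varphi_0$, where $\varphi_0$ is large. For a nearby initial value, lift $\varphi$ continuously. Let $[0,t_1)$ be the maximal interval on which

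$$\varphi>\varphi_0-1,\qquad|\psi|<\beta^2,\qquad\mathcal E<e^{-2\beta\varphi}.\tag{11}$$

For large $\varphi_0$, these conditions imply $0<s\le\beta$ and keep the solution in the domain of Lemma 7.

*Motion in the channel.* Put $v=\delta\beta e^{-\beta\varphi}$. Equations (2) and (3) give, again for large $\varphi_0$,
$$|\dot\varphi/v-1|\le3\beta,\qquad \dot\psi=\dot\varphi+s^{-2}\dot s=e^{-\beta\varphi}\bigl(-2\delta\psi s^{-4}+O(s^{-2})\bigr).$$
Thus $\varphi$ increases, and $\psi\dot\psi<0$ at $|\psi|=\beta^2$. Neither of the first two conditions in (11) can fail at $t_1$. Moreover,

$$\beta/2\le\frac d{dt}\frac1v\le2\beta.\tag{12}$$

*Averaging the rates.* Let $G_\pm(x)=\pm11\sin x-\frac32\sin2x$. Then $G_\pm'=\rho_\pm+1$, and
$$|G_\pm|\le13,\qquad|G_\pm'|\le14,\qquad|\rho_\pm'|\le17.$$
The derivative of $G_\pm(\varphi)/v$ is $(G_\pm'+\beta G_\pm)\dot\varphi/v$. It differs from $G_\pm'(\varphi)$ by at most $68\beta$. Since $|2\theta_i-\varphi|=s\le\beta$,
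$$r_j\le-1+85\beta+\frac d{dt}\frac{G_\pm(\varphi)}v.$$
Integrating and using (12),
$$\int_0^tr_j\le(-1+111\beta)t+\frac{26}{v(0)}\le-\frac t2+\frac{26}{v(0)}.$$

*Closing the estimate.* By (3), we obtain $D(t)\le CD(0)e^{-t}$ and then $\mathcal E(t)\le C\mathcal E(0)e^{-t/2}$. By (12), $e^{-2\beta\varphi}\ge c(1+t)^{-2}$. These constants depend on $\varphi_0$ but are uniform near $M^\circ$.

If $\mathcal E(0)$ is small enough, the third condition in (11) cannot fail either. Hence $t_1=\infty$. Finally, (12) gives $\varphi\to\infty$, so $s\to0$ and the limit set is the stated circle. ∎

### B.2 Entering from the identity

**Proof (of Theorem 2).**

*An entry point.* For small $\varepsilon>0$, the matrix $M^\circ+\varepsilon I$ lies in the interior of $\mathcal V$. Along its $f_1$-trajectory, the trace starts above two and tends to two. By Sard's theorem, the trace along this trajectory has a regular value strictly between those numbers.

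Let $M_1\succ0$ be the last point with that trace. The trace has a negative derivative at $M_1$ and is strictly smaller at all later times.

There is a closed ball $\mathcal W$ about $M_1$ such that the following hold for all symmetric $G$ sufficiently close to $I$.

1. Trajectories for $f_1$ starting in $\mathcal W$ satisfy the conclusions of Lemma 8.
2. On $\mathcal W$, the vector fields (1) of $f_1$ and of $\langle G,\cdot\rangle$ have norm at most $C_1$. Both decrease $\langle G,M\rangle$ at rate at least $c_1>0$.
3. Along an $f_1$-trajectory starting in $\mathcal W$, the value $\langle G,M\rangle$ never exceeds its initial value.

The first property holds because the flow maps are local diffeomorphisms. The second holds by continuity. For the third, use the negative derivative on a short initial interval, the uniform convergence in Lemma 8 on a tail, and continuous dependence in between.

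*A convex term that vanishes after entry.* Take $G=I-(\log M_1)/\log\alpha$ with $\alpha$ large, and put $\ell(M)=\langle G,M-M_1\rangle$. Since $\operatorname{tr}M_1>2$, we may also assume that $\ell<0$ on $\mathcal T$.

Let $\phi$ be smooth and convex with bounded second derivative. Require $\phi=0$ on $(-\infty,0]$ and $\phi'>0$ on $(0,\infty)$. For $K>0$, the loss
$$f_2=f_1+K\,\phi\circ\ell$$
is regular.

The flow of $\phi\circ\ell$ from $\alpha I$ follows the curve $\alpha e^{-\sigma G}$. Along this curve, $\ell$ decreases strictly and vanishes at $\sigma=\log\alpha$, where the curve equals $M_1$. That flow therefore tends to $M_1$ through $\{\ell>0\}$.

In the time variable $Kt$, the flow of $f_2$ converges to it on bounded intervals as $K\to\infty$. For large $K$, trajectories starting near $\alpha I$ thus reach any prescribed neighborhood of $M_1$ with $\ell>0$.

Inside $\mathcal W$, property 2 gives $\dot\ell\le-c_1$ and $\|\dot M\|\le(C_1/c_1)|\dot\ell|$, independently of $K$. If the prescribed neighborhood is small, these trajectories reach $\ell=0$ inside $\mathcal W$. By property 3 and uniqueness, they subsequently coincide with trajectories for $f_1$. Their loss therefore decreases to zero.

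*Non-optimality.* Near the limit circle, $f_2=f_1$. At a point of the circle, choose $j$ with $r_j>0$. Increasing $D_j$ to a small $\varepsilon$ gives loss $-r_j\varepsilon+\Lambda\varepsilon^2<0$. A factor of this point has rank four, so it has an unused hidden direction. Perturbing that direction by $\nu_j$ gives negative curvature.

Finally, set $f(M)=f_2(\alpha M)/\alpha$. A curve $M(t)$ solves (1) for $f$ exactly when $\alpha M(t)$ solves it for $f_2$. ∎

**Proof (of Corollary 3).** Convolve the loss of Theorem 2 with a centered Gaussian of small variance. The result is real analytic and has the same Hessian bounds. Its values and gradients converge uniformly to those of $f$ as the variance tends to zero. For fixed $T$, continuous dependence gives a gap of at least $\Delta/2$ at time $T$. Convergence to the optimum follows from Proposition 1. ∎

## Appendix C. The Least-Squares Chain

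### C.1 Preliminary bounds

On the positive semidefinite sublevel set $f\le B^2/2$, equations (4) and (5) give
$$|e_k|,\ |g_k|,\ |b_k|,\ |1-b_k|\le B,\qquad y_k,c_k\le B^2,\qquad\operatorname{tr}M\le A^8.$$
Put $e_{n+1}=g_{n+1}=0$. Up to errors of size at most $\eta$, the entries of $S_k$ are

$$p_k=A^{-2}(e_{k+1}-e_k-g_{k+1}),\qquad q_k=1-b_k,\qquad r_k=g_k.\tag{13}$$

Hence, in every block and at all times,
$$|p|\le4BA^{-2},\qquad|r|,\ |p+r|\le2B,\qquad r\ge-1-c-\eta,\qquad qb\le\tfrac13.$$

For $k\ge1$, we have $a_k+c_k\le A+2B^2\le2A$ on $[0,T_k]$. The scalar block of $S$ has size at most $4BA^{-7}$, so $a_0\le3$ on $[0,T_0]$. In both cases,

$$y_k\le2/A\qquad\text{on }[0,T_k].\tag{14}$$

### C.2 The clock estimates

**Proof (of Lemma 9).** By (13) and (14), we have $r\le-3/4$ and $p+r\le-1/2$ in block $k$. Equation (7) gives $\dot c\le-\frac32c+\frac23$ and $\frac d{dt}\log\det Z\le-1$. Initially $c\le2$ and $\det Z\le4$. ∎

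**Proof (of Lemma 10).** We use downward induction on $k$, assuming $k=n$ or $T_{k+1}\ge T_k$. Up to an error of size $(A^2+1)\eta$, equation (13) gives
$$A^2p_k=\begin{cases}r_k+c_k-10-3y_k+y_{k+1}+c_{k+1},&k<n,\\ r_n+c_n-11-y_n,&k=n.\end{cases}$$
For $k<n$, Lemma 9 and (14) give $c_{k+1}\le2$ and $y_{k+1}\le2/A$ on $[0,T_k]$. This proves (8).

Drop the index, and suppose that $a-c=A$ at $t=T_k<\infty$. Until that time, $\dot a\le16B/A+2/3\le1$. Thus $t\ge1$ and $a\ge A-1$ on $[t-1,t]$.

By (7) and (13), the derivative of $b-1$ differs from $-(a+c)(b-1)$ by at most $3B^2$. Therefore, at time $t$,
$$|b-1|\le Be^{1-A}+\frac{3B^2}{A-1}\le\frac{4B^2}A.$$
Use $ac=b^2+\det Z$, $a=A+c$, and $\det Z\le5$. They give
$$c\le7/A,\qquad|Ac-1-\det Z|\le9B^2/A.$$
By (7) and (8), the left derivative at $t$ satisfies
$$\begin{aligned}\frac A2\frac d{dt}(a-c)=Apa-rAc&\le c-7-r\det Z+19B^3/A\\&\le c-7+5(1+c+\eta)+1<0.\end{aligned}$$
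This is impossible at the first time $a-c$ reaches $A$. Hence $\det Z_k(T_k)=5$ whenever $T_k$ is finite. Lemma 9 then gives $T_k\ge T_{k-1}$, which continues the induction. ∎

**Proof (of Lemma 11).** We drop the index $k$.

*The off-diagonal entry.* If $0<b\le1/5$, then $a+c\ge2b$ gives
$$\dot b\ge(p-1-\eta)b+(1-2b-\eta)(a+c)\ge(1-4b+p-3\eta)b\ge b/10.$$
In particular, the condition $b\ge1/5$ persists once it holds.

Put $w=b/\sqrt{\det Z}$. While $b\le1/5$, equation (7) gives
$$\dot w=\frac{q(a+c)}{\sqrt{\det Z}}\ge\frac32\sqrt{1+w^2}.$$
Initially $\sqrt{\det Z}\ge1/\kappa\ge e^{-A}$ and $|b|\le1$, so $\operatorname{arsinh}w(0)\ge-A-1$. Unless $b$ has already reached $1/5$, we therefore have $w(A)\ge1$. Then
$$b(A)\ge\sqrt{\det Z(A)}\ge e^{-A-2BA}.$$
Growth at rate $1/10$ brings $b$ to $1/5$ by time $11A+20BA\le A^2$.

*Nearly stationary times.* Call $t\in[A^2,T_k]$ good if $\|S_kZ_k\|\le A^{-2}$. Since $\|S_kZ_k\|^2\le2A\operatorname{tr}(S_k^2Z_k)$, the other times have total measure at most $2B^2A^5$ by (6).

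At a good time, the entries of $S_kZ_k$ give
$$qa+rb\le A^{-2},\qquad rc-pa\le2A^{-2}.$$
Suppose that $r>5B/A$. Since $b\ge1/5$, the first inequality forces $q<0$. Hence $b\ge1-\eta$ and $ac\ge1-2\eta$.

If $c\ge1$, then $a/c\le A+1$. The second inequality gives
$$r\le4B(A+1)A^{-2}+2A^{-2}\le5B/A,$$
a contradiction.

If $c<1$, then $a\le A+1$. Multiplying the second inequality by $a$ gives $r\le pa^2+3/A$. In particular $p>0$, and (8) yields
$$r\le A^2p+\frac{12B+3}A\le r-6+\frac{12B+3}A.$$
This is again a contradiction. Thus $r\le5B/A$, and so $p+r\le6B/A$, at every good time. ∎

**Proof (of Proposition 12).** Assume that $T_k$ is finite. Integrating the last equation of (7) and applying Lemmas 9–11 gives
$$\log5\le\log4-T_{k-1}+\frac{12B}AT_k+8B^3A^5.$$
Since $8B^3A^5\le A^6/2\le T_{k-1}/2$, we obtain
$$T_k\ge\frac A{24B}T_{k-1}\ge A^{1/2}T_{k-1}.$$
Thus $T_n\ge A^{n/2}=\kappa^{n/30}$. Until $T_n$, equations (5) and (14) give $|e_0+\dots+e_n|\ge2n^2$. By Cauchy–Schwarz, $f\ge2n^4/(n+1)\ge n^3$. ∎

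### C.3 Sensing, gradient descent, and networks

**Proof (of Theorem 4).**

*Conditioning.* The loss (4) has $3n+1$ measurements. Its zero satisfies $I\preceq M_*\preceq A^8I$, by diagonal dominance and the trace bound. On an increment, its Hessian form is at most
$$6\sum y_k^2+2\sum c_k^2+2\sum b_k^2,$$
which is at most twice the squared norm of the increment.

Conversely, take a block-diagonal increment on which the Hessian form is at most one. Then $|y_k|\le\sqrt{n+1}$, $|c_k|\le\sqrt{n+1}+1$, and $|b_k|\le1$. Its squared norm is at most $(4n+1)(n+1)A^{14}\le\kappa/2$. This proves the eigenvalue bounds.

*Gradient flow.* The initial conditions give
$$2f(M(0))\le225n^4+169n^3+17n\le411n^4<B^2.$$
By (1), the flow is admissible with $S=R$. Proposition 12 gives $f(M(t))\ge n^3\ge f(M(0))/(206n)$.

*Gradient descent.* Put $R_i=R(U_iU_i^\top)$ and interpolate by $U(i\gamma+\tau)=(I+\tau R_i)U_i$ for $0\le\tau\le\gamma$. Then $\dot U=SU$, where $S=R_i(I+\tau R_i)^{-1}$ is symmetric and block diagonal.

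On the sublevel set $f\le B^2/2$, we have $\|R\|\le2B$. The Hessian of $\frac12f(UU^\top)$ has operator norm at most $4A^8+2B\le5A^8$ there. Hence
$$\|R(M)U-\dot U\|\le5A^8\gamma\|\dot U\|\le\tfrac12\|\dot U\|.$$
It follows that $\frac d{dt}f\le-\|\dot U\|^2=-\operatorname{tr}(S^2M)$. The curve stays in the sublevel set and satisfies the integral bound in (6).

Finally, $\|\dot M\|\le4BA^8$, so
$$\|S-R(M)\|_{\rm op}\le(8B^2+8BA^8)\gamma\le\eta.$$
The interpolation is admissible, and Proposition 12 applies. ∎

**Proof (of Theorem 5).** In this proof, $f$, $M$, and $M_*$ refer to the sensing problem (4).

*The data.* Each sensing matrix has the form $X_l=v_lv_l^\top-w_lw_l^\top$, where each of the two vectors is supported in one block and has norm at most one. For $e_k$ and $g_k$, use multiples of coordinate vectors, possibly zero. For $\sqrt2\,b_k$, use $2^{-3/4}(1,\pm1)$. Put $Q_l=v_lv_l^\top+w_lw_l^\top$ and $W=A^{10}$.

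For each $l$, add a coordinate with unit vector $u_l$, and take the four inputs
$$v_l\pm\sqrt W\,u_l,\qquad w_l\pm\sqrt W\,u_l.$$
The teacher is $M_*\oplus\operatorname{diag}(\sigma_l^*)$, where
$$\sigma_l^*=1+\frac{\langle Q_l,I-M_*\rangle}{2W}\in[\tfrac12,\tfrac32].$$

Let $F$ be half the sum of the squared errors. At a block-diagonal matrix, the paired signs cancel all off-block entries of $\nabla F$. The flow from the identity therefore has the form $M\oplus\operatorname{diag}(\sigma_l)$, with $M$ block diagonal. On such matrices,
$$F=f(M)+\frac12\sum_l\zeta_l^2,\qquad\zeta_l=\langle Q_l,M-I\rangle+2W(\sigma_l-1).$$

*Admissibility.* Equation (1) becomes
$$\dot M=SM+MS,\qquad S=R(M)-\sum_l\zeta_lQ_l,\qquad\dot\zeta_l=\langle Q_l,\dot M\rangle-8W^2\sigma_l\zeta_l.$$
Since $\zeta_l(0)=0$, the initial loss is $f(I)\le B^2/2$. Dissipation of $F$ gives the last two conditions in (6), together with $|\zeta_l|\le B$. Consequently,
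$$|\sigma_l-1|\le\tfrac12,\qquad\|S\|_{\rm op}\le B^2,\qquad|\langle Q_l,\dot M\rangle|\le4B^2A^8\le A^9.$$
The equation for $\zeta_l$ now gives $|\zeta_l|\le A^9/(4W^2)$. Hence $\|S-R(M)\|_{\rm op}\le(3n+1)A^{-11}\le\eta$, so $M$ is admissible. By Proposition 12, $F\ge n^3$ until time $\kappa^{n/30}$.

*Normalization.* Divide the inputs by $\sqrt{2W}$ and average over the $N$ samples. This multiplies the loss, and the speed of the flow, by $(4W^2N)^{-1}\in[A^{-21},1]$. Since $A^{-21}\ge\kappa^{-2}$, the theorem follows. ∎

## References

- P.-A. Absil, R. Mahony, and B. Andrews. Convergence of the iterates of descent methods for analytic cost functions. *SIAM Journal on Optimization*, 16(2):531–547, 2005.
- E. Amid and M. K. Warmuth. Reparameterizing mirror descent as gradient descent. *NeurIPS*, 2020.
- F. Bach and L. Chizat. Gradient descent on infinitely wide neural networks: Global convergence and generalization. *International Congress of Mathematicians*, 2022.
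- S. Bhojanapalli, A. Kyrillidis, and S. Sanghavi. Dropping convexity for faster semi-definite optimization. *COLT*, 2016.
- L. Chizat. Sparse optimization on measures with over-parameterized gradient descent. *Mathematical Programming*, 194, 2022.
- L. Chizat and F. Bach. On the global convergence of gradient descent for over-parameterized models using optimal transport. *NeurIPS*, 2018.
- S. S. Du, C. Jin, J. D. Lee, M. I. Jordan, B. Póczos, and A. Singh. Gradient descent can take exponential time to escape saddle points. *NeurIPS*, 2017.
- M. Ghomi. The problem of optimal smoothing for convex functions. *Proceedings of the American Mathematical Society*, 130, 2002.
- G. Li, Y. Wei, Y. Chi, Y. Gu, and Y. Chen. Softmax policy gradient methods can take exponential time to converge. *COLT*, 2021.
- Y. Li, T. Ma, and H. Zhang. Algorithmic regularization in over-parameterized matrix sensing and neural networks with quadratic activations. *COLT*, 2018.
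- Z. Li, Y. Luo, and K. Lyu. Towards resolving the implicit bias of gradient descent for matrix factorization: Greedy low-rank learning. *ICLR*, 2021.
- Z. Li, T. Wang, J. D. Lee, and S. Arora. Implicit bias of gradient descent on reparametrized models: On equivalence to mirror descent. *NeurIPS*, 2022.
- Y. Long. Finite spectral depth controls Gaussian entrance rank and avoidance of the first gradient-flow saddle. arXiv:2611.05022, 2026.
- S. Martin, F. Bach, and G. Biroli. On the impact of overparameterization on the training of a shallow neural network in high dimensions. *AISTATS*, 2024.
- J. Palis and W. de Melo. *Geometric Theory of Dynamical Systems*. Springer, 1982.
- O. Shamir. Exponential convergence time of gradient descent for one-dimensional deep linear neural networks. *COLT*, 2019.
- D. Stöger and M. Soltanolkotabi. Small random initialization is akin to spectral learning. *NeurIPS*, 2021.
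- S. Wojtowytsch. On the convergence of gradient descent training for two-layer ReLU-networks in the mean field regime. arXiv:2005.13530, 2020.
- S. Wojtowytsch and W. E. Can shallow neural networks beat the curse of dimensionality? A mean field training perspective. *IEEE Transactions on Artificial Intelligence*, 1(2), 2020.
- N. Xiong, L. Ding, and S. S. Du. How over-parameterization slows down gradient descent in matrix sensing: The curses of symmetry and initialization. *ICLR*, 2024.
- M. Yan. Extension of convex function. *Journal of Convex Analysis*, 21, 2014.
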